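# LOWER BOUNDS FOR MULTICUTS AND INTEGRAL MULTIFLOWS IN RINGS SHARING A VERTEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum multicut and maximum integral multiflow are polynomial in a ring. We show that, in a network of $r$ undirected rings sharing one vertex, with $n$ edges in all, both are W[1]-hard with respect to $r$. Weighted multicut has no $f(r)n^{o(r/\log r)}$ algorithm under ETH and, unconditionally, can require linear formulations of size $n^{\Omega(r)}$, although it is solvable in $6^r n^{O(1)}$ time when the rings are directed or the weights are uniform. Integral multiflow stays hard in both of these cases: under SETH, it has no $O(n^{r-1-\varepsilon})$ algorithm for any fixed $r\ge3$ and $\varepsilon>0$.

**Keywords.** Multicut, maximum integral multiflow, ring networks, parameterized complexity, extended formulations.

## 1. Introduction

Consider a graph or digraph with $n$ edges, a positive integral capacity (or weight) $u_e$ on each edge, and $K$ pairs of distinct terminals. A *route* is a simple path joining the terminals of a pair; in a digraph it goes from the first terminal to the second. The multicut problem MCP asks for a lightest set of edges meeting all routes. The maximum integral multiflow problem IMFP asks for a largest multiset of routes using each edge $e$ at most $u_e$ times. Both are NP-hard in trees [9].

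Bentz, Costa, Létocart and Roupin [4] solve both problems in a ring. For MCP they try the possible positions of one cut edge, and obtain an $O(n^2)$ algorithm. For IMFP they fix one number, the total flow, after which the constraints become totally unimodular. They also show that an undirected ring reduces to a directed one, and that uniform capacities allow linear time.

We ask how these results scale with the number of rings, in the simplest network having several. A *bouquet* consists of $r$ rings that share one vertex, the *hub*, and are otherwise disjoint. It is *directed* if each ring is a circuit, and *uniform* if all capacities are equal. Fixing one or two numbers per ring leads to algorithms whose exponent grows linearly with $r$. As the rings meet in a single vertex, one may hope for time $f(r)n^{O(1)}$ instead.

The closest earlier result supports this hope. Galby, Marx, Schepper, Sharma and Tale [7] solve weighted multicut in trees with $\ell$ leaves in $2^{O(\ell^2\log\ell)}n^{O(1)}$ time, and deleting one edge per ring turns a bouquet into a tree with at most $2r$ leaves. Also, IMFP with unit capacities is polynomial when the cyclomatic number is fixed [3].

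On the negative side, vertex multicut with undeletable terminals is W[1]-hard in chordal graphs with respect to leafage [8], and integral multiflow with demands is hard with respect to pathwidth [5]. These parameters allow arbitrarily many vertices of degree at least 3, while a bouquet has at most one. Lassota and Ligthart [16] show that matching with $h$ arbitrary additional equations is W[1]-hard with respect to $h$. In a uniform instance of IMFP, however, one can choose neither coefficients, nor profits, nor demands. We know of no earlier W[1]-hardness result for MCP or IMFP with respect to the number of rings, or to the maximum number of leaves of a spanning tree.

Section 2 gives the upper bounds against which our lower bounds are measured. In particular, MCP is solvable in $6^rn^{O(1)}$ time in bouquets that are directed or uniform. In Section 3 we show that MCP is W[1]-hard in weighted undirected bouquets, and that the exponent is not $o(r/\log r)$ under the Exponential Time Hypothesis (ETH). We also prove, with no hypothesis, that the worst-case size of linear formulations is $n^{\Theta(r)}$. In Section 4 we show that IMFP is W[1]-hard even in uniform bouquets, directed or not, and that its exponent is at least $r-1$ under the Strong Exponential Time Hypothesis (SETH). For capacities at most $n$, a randomized algorithm matches this exponent up to an additive constant.

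## 2. Preliminaries and upper bounds

We write $[D]=\{1,\dots,D\}$, and $f$ always denotes a computable function. The edges of a ring of length $\lambda$ are numbered $1,\dots,\lambda$ clockwise from the hub. Vertex $p$ lies between edges $p$ and $p+1$, and vertices $0$ and $\lambda$ are the hub.

A route is *inner* if the hub is not one of its internal vertices. It is then an interval of edges of one ring. Any other route is the union of two intervals, each a prefix $[1,q]$ or a suffix $[p,\lambda]$ of a ring. In a directed bouquet, one of the two is a suffix and the other a prefix.

Given a graph and its pairs, a *linear formulation* of MCP is a polyhedron in variables $(c,y)$, with one variable $c_e$ per edge, such that:

- the incidence vector $c$ of each multicut extends to a point of the polyhedron;
- for all positive integral weights $u$, the minimum of $u\cdot c$ over the polyhedron is the optimum of MCP.

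Its *size* is its number of inequalities.

**Proposition 1.** *In bouquets, MCP can be solved in $n^{2r+O(1)}$ time and has a linear formulation of size $n^{2r+O(1)}$.*

*Proof.* For each ring, fix its first and last cut edges, or decide that it is not cut. Each of these at most $n^{2r}$ choices determines which non-inner routes are cut, and we keep the choices that cut them all. The remaining constraints form an interval matrix, so each choice defines an integral polytope. We optimize over each polytope, or describe the convex hull of their union as in [2]. □

**Proposition 2.** *MCP can be solved in $6^rn^{O(1)}$ time in directed bouquets and in uniform bouquets.*

*Proof.* Let $T$ be a lightest transversal of a family $\mathcal F$ of intervals, and let $I$ be one more interval. We claim that $\mathcal F\cup\{I\}$ has a lightest transversal $S$ whose size differs from $|T|$ by at most 1.

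Choose a lightest $S$ with size closest to $|T|$. List the elements of $S$ and $T$ in increasing order, common elements twice, and deal them alternately into two sets. Each member of $\mathcal F$ contains two consecutive entries, so it meets both sets. One of the sets, $S'$, meets $I$. The other weighs at least $u(T)$, so $u(S')\le u(S)$. As $|S'|$ is $(|S|+|T|)/2$ rounded up or down, the claim follows.

Let $\mu_i$ be the size of some lightest transversal of the inner routes of ring $i$. Suppose that an optimal multicut has first edge $p$ and last edge $q$ in this ring. Its part in the ring may be replaced by any lightest transversal of the inner routes, of $[1,p]$ and of $[q,\lambda]$. By applying the claim twice, we may assume that this part has between $\mu_i-2$ and $\mu_i+2$ edges. Counting the empty part, there are at most six sizes to try for each ring.

Fix these sizes. In a ring with $k$ cut edges $z_1<\dots<z_k$, put $z_0=0$ and $z_{k+1}=\lambda+1$. Use a Boolean variable for each statement "$z_j\ge p$". The weight is linear in these variables. Their consistency, and the order of the $z_j$, are expressed by implications between two variables.

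An inner route $[p,q]$ is cut iff $z_{j+1}>q\Rightarrow z_j\ge p$ for all $0\le j\le k$. A prefix $[1,q]$ is cut iff "$z_1\ge q+1$" is false, and a suffix $[p,\lambda]$ is cut iff "$z_k\ge p$" is true. Hence all constraints are clauses with at most two literals. In a uniform bouquet the weight is already fixed, and we solve a 2-SAT instance. In a directed bouquet all clauses are implications, and we solve a minimum-weight closure problem by one minimum cut [21]. □

The next bound is a standard use of the algebraic method for exact matching [20]; see also [16].

**Proposition 3.** *In bouquets with capacities at most $U$, the optimum value of IMFP can be computed by a bounded-error randomized algorithm in $(2U+1)^r(nU)^{O(1)}$ time.*

*Proof.* Take as *pieces* $U$ copies of each route and, as fillers, $U$ copies of each edge. A multiflow of value $F$ exists iff some set of pieces with $F$ non-fillers covers each edge $e$ exactly $u_e$ times. It suffices to impose the load of the first edge of each ring and, at each vertex $p$ other than the hub, the difference $u_{p+1}-u_p$ of the two loads.

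Build a graph with a node for each end of each piece, and join the two ends of each piece. At a vertex $p$ other than the hub, split the ends into two classes according to whether their piece uses edge $p$ or edge $p+1$. Add $|u_{p+1}-u_p|$ nodes to the class of the edge of smaller capacity, and join the two classes completely. Make the ends at the hub a clique, adding one node to it if this is needed to make the total number of nodes even. Say that a perfect matching *selects* the pieces whose ends are not matched together. The selected sets are exactly those with the required load differences.

Give one end of each piece the monomial $\prod X_i$, taken over the rings $i$ whose first edge the piece uses, times $Y$ if the piece is not a filler. Give all other nodes the monomial 1. Label the edge joining the ends of a piece by 1, and every other edge by the product of the monomials of its ends. Multiply each label by its own indeterminate.

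In the Pfaffian of the resulting skew-symmetric matrix, the coefficient of $Y^F\prod_iX_i^{b_i}$, where $b_i$ is the capacity of the first edge of ring $i$, is nonzero iff a multiflow of value $F$ exists. We test this by substituting random field elements for the edge indeterminates. The Pfaffian is computed modulo $X_1^{U+1},\dots,X_r^{U+1}$ with polynomially many additions and multiplications [17]. Each takes $(2U+1)^r(nU)^{O(1)}$ time by fast polynomial multiplication. □

## 3. Lower bounds for multicuts in general bouquets

All bouquets in this section are undirected. As in [19], we represent a value by the position of a cut edge on a path. The difficulty is that pairs routed through the hub can only impose monotone relations between positions. We show that two rings nevertheless suffice to evaluate an arbitrary function of two positions.

**Layered rings.** Take a ring with $t\ge3$ consecutive *layers* of $N$ edges each, and the pairs $\{p,p+N\}$ for $0\le p\le(t-1)N$. Each layer is a route, so every multicut meets every layer.

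Suppose that exactly one edge is cut in each layer $l$, say its $z_l$-th edge. Then these pairs are separated iff

$$z_1\ge z_2\ge\dots\ge z_t. \tag{1}$$

Indeed, (1) says that there are no $N$ uncut edges with consecutive numbers, and the longer route of each pair contains a whole layer.

Each edge will weigh $\Lambda$ plus a nonnegative *surcharge*, where $\Lambda$ is large. The next lemma represents a Monge matrix by a ring. Representations by planar graphs appear in [6].

**Lemma 1.** *Let $D\ge3$, and let $a_1,\dots,a_D:[D]\to\mathbb N$ be nonincreasing. In a ring with $D$ layers of $2D$ edges, give the $z$-th edge of layer $l$ the surcharge*

$$\begin{cases}0&\text{if } z<l,\\ a_l(1)&\text{if } l\le z\le D,\\ a_l(z-D)&\text{if } z>D.\end{cases}$$

*For $x,y\in[D]$, the least total surcharge subject to $D+x\ge z_1\ge\dots\ge z_D\ge y$ is $\sum_{l\le y}a_l(x)$.*

*Proof.* For $l\le y$ we have $l\le z_l\le D+x$, so layer $l$ contributes at least $a_l(x)$. The bound is attained by $z_l=D+x$ for $l\le y$ and $z_l=y$ for $l>y$. □

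A *constraint system* consists of a graph $H=(V,E)$ with arbitrarily oriented edges, an integer $D\ge3$, and functions $g_v:[D]\to\{0,1\}$ for $v\in V$ and $g_e:[D]^2\to\{0,1\}$ for $e\in E$. An assignment $x\in[D]^V$ has cost

$$g(x)=\sum_{v\in V}g_v(x_v)+\sum_{e=(v,w)\in E}g_e(x_v,x_w).$$

**Lemma 2.** *From a constraint system one can build in polynomial time an integer $\Gamma$ and an instance of MCP in a bouquet with $r=|V|+2|E|$ rings, $n=3D|V|+4D^2|E|$ edges, $O(n)$ pairs and weights $O(n)$, such that:*

*(a) the optimum is $\Gamma+\min_xg(x)$;*

*(b) each assignment $x$ has an associated multicut $C(x)$ of weight $\Gamma+g(x)$;*

*(c) the bouquet, the pairs, $\Gamma$ and the map $x\mapsto C(x)$ depend only on $H$ and $D$.*

*Proof.* For each $v\in V$, take a ring $R_v$ with three layers of $D$ edges. For each $e\in E$, take two rings $R_e$ and $R'_e$ with $D$ layers of $2D$ edges. Call an edge set *thin* if it has exactly one edge in each layer.

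*Pairs between rings.* A ring has a *front* side, leaving the hub clockwise, and a *back* side, leaving it counterclockwise. For a thin set, the *depths* of these sides are $z_1$ and $N+1-z_t$. The vertex at distance $p<N$ along a side stays connected to the hub iff $p$ is smaller than the depth.

To *link* a side of $R_e$ or $R'_e$ with a side of $R_v$, we pair the vertex at distance $2D-q$ along the former with the vertex at distance $q$ along the latter, for $1\le q<D$. A thin set separates all these pairs iff the two depths have sum at most $2D+1$.

For each $e=(v,w)$, we link:

- the front of $R_e$ with the back of $R_v$;
- the front of $R'_e$ with the front of $R_v$;
- the back of $R_e$, and also the back of $R'_e$, with the front of $R_w$.

A thin set is then a multicut iff it satisfies (1) in each ring and, for each $e=(v,w)$,

$$\begin{gathered}z_1(R_e)\le D+z_3(R_v),\qquad z_1(R'_e)\le 2D+1-z_1(R_v),\\ z_D(R_e)\ge z_1(R_w),\qquad z_D(R'_e)\ge z_1(R_w).\end{gathered} \tag{2}$$

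*Surcharges.* Put $g_e(x,0)=0$. Apply Lemma 1 to $R_e$ and $R'_e$ with, respectively,

$$a_l(x)=g_e(x,l)-g_e(x,l-1)+2(D+1-x),\qquad a'_l(x)=2(D+1-x).$$

These functions are nonnegative and nonincreasing, and

$$\sum_{l\le y}a_l(x)+\sum_{l\le y}a'_l(D+1-x)=g_e(x,y)+2(D+1)y. \tag{3}$$

In $R_w$, give the $y$-th edge of the middle layer the surcharge $g_w(y)+2(D+1)(D-y)d^-(w)$, where $d^-(w)$ is the indegree of $w$ in $H$. The other two layers have no surcharge. Put $\Gamma_0=2D(D+1)|E|$.

*Thin multicuts.* Given a thin multicut, let $x_v=z_2(R_v)$. By (1) and (2), for $e=(v,w)$ and all $l$,

$$x_w\le z_l(R_e)\le D+x_v,\qquad x_w\le z_l(R'_e)\le D+(D+1-x_v).$$

By Lemma 1 and (3), the total surcharge is at least $\Gamma_0+g(x)$.

Conversely, given $x$, cut the $x_v$-th edge of each layer of $R_v$. In $R_e$ and $R'_e$, cut the edges chosen in the proof of Lemma 1 for $(x_v,x_w)$ and $(D+1-x_v,x_w)$, respectively. This set $C(x)$ satisfies (1) and (2), and its surcharge is exactly $\Gamma_0+g(x)$.

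Finally, let $\nu$ be the total number of layers, $\Lambda=\Gamma_0+|V|+|E|+1$ and $\Gamma=\nu\Lambda+\Gamma_0$. A multicut that is not thin weighs at least $(\nu+1)\Lambda$, which exceeds $\Gamma+g(x)$ for every $x$. This proves (a) and (b). Property (c) and the size bounds follow from the construction. □

**Theorem 1.** *In undirected bouquets with weights $O(n)$, MCP is W[1]-hard with respect to $r$. Unless ETH fails, it cannot be solved in $f(r)n^{o(r/\log r)}$ time.*

*Proof.* A graph on $[D]$ has a clique of size $k$ iff the following system has an assignment of cost 0: $H$ is complete on $k$ vertices, $g_v=0$, and $g_e$ vanishes exactly on adjacent pairs. Lemma 2 gives an instance with $r=k^2$.

Under ETH, the existence of an assignment of cost 0 cannot be decided in $f(|E|)D^{o(|E|/\log|E|)}$ time, even when $H$ is cubic ([18]; see [14, Theorem 1.4]). In that case Lemma 2 gives $r=8|E|/3$ and $n=O(D^2|E|)$. □

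For linear formulations, both the hypothesis and the logarithm can be removed. We combine Lemma 2 with parity constraints on an expander [11], whose use for extended formulations appears in [10].

For $\varphi:\{\pm1\}^m\to\mathbb R_{\ge0}$, let $\deg_+\varphi$ be the least $d$ such that $\varphi$ is a sum of nonnegative functions, each depending on at most $d$ coordinates. Kothari, Meka and Raghavendra [15, Theorem 1.7] prove the following. There are constants $c_1,c_2>0$ and functions $\chi_b:\{0,1\}^b\times\{0,1\}^b\to\{\pm1\}$ such that, whenever $\varphi$ has mean 1 and $b\ge c_2\log m$, the matrix

$$M(X,Y)=\varphi\big(\chi_b(X_1,Y_1),\dots,\chi_b(X_m,Y_m)\big)$$

has nonnegative rank at least

$$2^{\,c_1b\,(\deg_+(\varphi+1/m)-8\deg\varphi)}. \tag{4}$$

**Theorem 2.** *There is $\gamma>0$ such that, for every large enough $r$ and infinitely many $n$, some undirected bouquet with $r$ rings, $n$ edges and $O(n)$ pairs has no linear formulation of MCP of size less than $n^{\gamma r}$.*

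*Proof.* Let $k=2\lfloor r/8\rfloor$. Take a cubic graph $H=(V,E)$ with $k$ vertices and $m=3k/2$ edges in which $|\delta(S)|\ge\alpha|S|$ whenever $|S|\le k/2$. Here $\delta(S)$ is the set of edges with exactly one end in $S$, and $\alpha>0$ is an absolute constant [14, Theorem 2.3].

Fix $\sigma\in\{\pm1\}^V$ with product $-1$. For $\xi\in\{\pm1\}^E$ and $S\subseteq V$, put

$$\pi_S(\xi)=\prod_{v\in S}\sigma_v\prod_{e\in\delta(S)}\xi_e,\qquad \omega=\sum_{v\in V}\frac{1-\pi_{\{v\}}}2,\qquad \varphi=\frac{\omega-1}{k/2-1}.$$

Since $\prod_v\pi_{\{v\}}=-1$, we have $\omega\ge1$. Thus $\varphi$ is nonnegative, with mean 1 and degree 3.

We first check that $\deg_+(\varphi+1/m)\ge\alpha k/4$. Let $\psi=\sum_{|S|<k/4}\pi_S$. By orthogonality of monomials, $\mathbb E[\psi]=\mathbb E[\psi\pi_{\{v\}}]=1$ for uniform $\xi$. Hence $\mathbb E[\psi\omega]=0$ and $\mathbb E[\psi(\varphi+1/m)]<0$.

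Now let $h\ge0$ depend only on a set $J$ of fewer than $\alpha k/4$ edges. Only the sets $S$ with $|S|<k/4$ and $\delta(S)\subseteq J$ contribute to $\mathbb E[\psi h]$. They form a group under symmetric difference: the difference of two of them has size less than $k/2$ and boundary in $J$, hence size less than $k/4$. For fixed $\xi$, the map $S\mapsto\pi_S(\xi)$ is a character of this group, so its sum is nonnegative. Therefore $\mathbb E[\psi h]\ge0$, and $\varphi+1/m$ is not a sum of such functions $h$.

Next, define a constraint system on $H$ for each $Y=(Y_e)_{e\in E}$, with $D=2^{3b}$. A value of $v$ consists of a word $X_{v,e}\in\{0,1\}^b$ for each of its three edges. The function $g_e$ equals 1 iff the two ends of $e$ give it different words. The function $g_v$ equals 1 iff $\prod_{e\ni v}\chi_b(X_{v,e},Y_e)\ne\sigma_v$. Each $X=(X_e)_{e\in E}$ defines an assignment without disagreement, of cost $1+(k/2-1)M(X,Y)$. All other assignments also cost at least 1.

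By Lemma 2, these systems give a single bouquet with $4k$ rings and a single list of pairs, with weights $u^Y$ depending on $Y$. We add at most seven triangles without terminals to reach $r$ rings. In any linear formulation, of size $s$ say, the inequality $u^Y\cdot c\ge\Gamma+1$ is valid. Its slack at a point extending $C(X)$ is $(k/2-1)M(X,Y)$.

By Farkas' lemma, this slack is a nonnegative combination of the constant 1 and of the $s$ slacks of the formulation, with coefficients depending only on $Y$. So $M$ has nonnegative rank at most $s+1$, as in [22]. By (4), $s+1\ge2^{c_1b(\alpha k/4-24)}$. Since $n\le2^{7b}$ for large $b$, the theorem follows. □

## 4. The case of uniform bouquets

Suppose that all capacities equal $U$ and that the terminals of every pair are at distance $L$. Then no multiflow exceeds $nU/L$. In one reduced uniform ring, the value $\lfloor nU/L\rfloor$ is always attained [4, Theorem 3]. We show that, with $d+1$ rings, attaining it can encode $d$ arbitrary nonnegative integer equations. The idea is to let the ring lengths modulo $L$ keep the terminals of different variables apart.

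**Lemma 3.** *Let $A$ be a $d\times m$ matrix with no zero column and $\mathcal T$ a nonempty set of $d$-vectors, all with entries in $\{0,\dots,\Delta\}$, where $\Delta\ge1$. One can build, in time nearly linear in its size, a uniform directed bouquet with $d+1$ rings, $n=O(d^3(m+|\mathcal T|)\Delta)$ arcs, capacity $U\le n$ and at most $n$ pairs, all at the same distance $L$, with the following property. An integral multiflow of value $nU/L$ exists iff $Ax\in\mathcal T$ for some $x\in\mathbb N^m$. The same holds when the orientation is dropped.*

*Proof.* Let $U=4d\Delta+1$. Let $C=(c_{ij})$ be the matrix formed by the columns of $2dA$ and by the *special* columns $U\mathbf 1-2dt$, for $t\in\mathcal T$.

A solution in nonnegative integers of

$$Cy=U\mathbf 1 \tag{5}$$

uses a special column, because $U$ is odd. It uses only one, and only once, because all entries of these columns exceed $U/2$. Hence (5) is solvable iff $Ax\in\mathcal T$ for some $x\in\mathbb N^m$. Moreover, the sum $B_j$ of column $j$ of $C$ is a positive multiple of $d$.

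*The bouquet.* Let $L=2+\sum_jB_j$. Rings $1,\dots,d$ have $3L-1$ arcs each, and ring $0$ has $3L+d$ arcs. Thus $n=3L(d+1)$. Since $B_j\le dU$ and $L>U/2$, the stated bounds on $n$ and $U$ hold.

*The pairs.* For column $j$, let $W_j$ be the closed walk that starts at the hub, makes $c_{ij}$ turns around ring $i$ for $i=1,\dots,d$, and then makes $B_j/d$ turns around ring $0$. Its length is $3L(B_j+B_j/d)$, a multiple of $L$.

Let $o_j=1+\sum_{j'<j}B_{j'}$. Mark the vertices reached along $W_j$ after $o_j,\ o_j+L,\ o_j+2L,\dots$ arcs. Each mark and the next one, cyclically, form a pair. The $L$ arcs of $W_j$ between them form the *short route* of this pair. Every ring has more than $2L$ edges, so any other route of the pair is longer, even without the orientation.

We claim that all marks are distinct and differ from the hub. Call the position $o$ of the first mark of a turn its *offset*. The offset increases by 1 after a turn around a ring $i\ge1$, and decreases by $d$ after a turn around ring $0$. So the offsets of $W_j$ are

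$$o_j,\ o_j+1,\ \dots,\ o_j+B_j-1\qquad\text{in rings }1,\dots,d,$$

$$o_j+B_j,\ o_j+B_j-d,\ \dots,\ o_j+d\qquad\text{in ring }0.$$

The former lie in $[1,L-2]$ and the latter in $[d+1,L-1]$. Thus the marks of a turn are the vertices $o$, $o+L$ and $o+2L$ of its ring, and none is the hub. Since $o_{j+1}=o_j+B_j$, no ring sees the same offset twice. The claim follows, and with it $K\le n$.

*Equivalence.* If $y$ solves (5), send $y_j$ units on each short route of $W_j$. Each arc of ring $i\ge1$ carries $\sum_jc_{ij}y_j=U$. Each arc of ring $0$ carries $\sum_jB_jy_j/d=U$. The value is therefore $nU/L$.

Conversely, an integral multiflow of value $nU/L$ uses only short routes and saturates every edge. At a mark, exactly one short route ends and exactly one starts. Every other short route uses both incident edges or neither. The two edges have equal loads, so the two routes carry equal flows. Thus all short routes of $W_j$ carry the same integer $y_j$, and the saturation of rings $1,\dots,d$ gives (5). □

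**Remark 1.** *Apply the same construction directly to $d=1$, $C=(2)$ and $U=1$. It gives two rings with 11 and 13 arcs, fractional optimum 6 and integral optimum at most 5. So the gap smaller than 1 of [4, Corollary 1] is already lost with two rings and unit capacities.*

We use two facts about Subset Sum with $p$ items and target $T$.

- Under ETH, there are $c,\delta>0$ such that the instances with $T\le2^{cp}$ cannot be solved in $O(2^{\delta p})$ time. This follows from sparsification [12] and the usual reduction from 3-SAT.
- Under SETH, for each $\varepsilon>0$ there is $\delta>0$ such that no algorithm runs in $O(T^{1-\varepsilon}2^{\delta p})$ time [1].

To pass from one equation to $d$ equations we split numbers into digits, as Jansen and Rohwedder [13] do for integer programs.

**Theorem 3.** *Consider IMFP in uniform bouquets, either directed or undirected, with $U\le n$, $K\le n$ and all pairs at the same distance.*

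*(i) It is W[1]-hard with respect to $r$.*

*(ii) Unless ETH fails, it cannot be solved in $f(r)n^{o(r)}$ time.*

*(iii) Unless SETH fails, it cannot be solved in $O(n^{r-1-\varepsilon})$ time for any fixed $r\ge3$ and $\varepsilon>0$.*

*Proof.* (i) We seek a clique of size $k$ in a graph on $[D]$. Let $(V,E)$ be a complete graph on $k$ vertices, oriented arbitrarily. Take a row for each $v\in V$, each $e\in E$ and each incidence $(v,e)$. The columns and their nonzero entries are as follows.

- For $v\in V$ and $a\in[D]$: 1 in row $v$, and $a$ in each row $(v,e)$.
- For $e=(v,w)$ and each ordered pair $(a,b)$ of adjacent vertices: 1 in row $e$, $D-a$ in row $(v,e)$, and $D-b$ in row $(w,e)$.

The only target has 1 in the rows $v$ and $e$, and $D$ elsewhere. A solution picks one column for each $v$ and each $e$, and the incidence rows force these choices to agree. So it exists iff there is a clique. Lemma 3 gives a bouquet of polynomial size with $O(k^2)$ rings.

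(ii) and (iii). Fix integers $k,d\ge2$, and take an instance of Subset Sum. Split the items into $k$ groups of at most $\lceil p/k\rceil$ items. Let $Z_j$ be the set of subset sums of group $j$ that do not exceed $T$. With $\beta=k+1$ and $T_1=kT+1$, consider the numbers

$$(\beta^k+\beta^{j-1})T_1+z\qquad(j\in[k],\ z\in Z_j)$$

and the target

$$T'=\Big(k\beta^k+\sum_{j=1}^k\beta^{j-1}\Big)T_1+T.$$

Suppose that $T'$ is a sum of these numbers, with repetitions allowed. There are at most $k$ terms, because $T'<(k+1)\beta^kT_1$. Their parts $z$ then total less than $T_1$, hence exactly $T$. By uniqueness of expansions in base $\beta$, there is exactly one term for each $j$. So the Subset Sum instance is solvable. Conversely, each of its solutions gives such a sum with $k$ terms.

Let $Q=\lfloor(T')^{1/d}\rfloor+1$. Let the columns of $A$ be the vectors of $d$ digits of our numbers in base $Q$, and let

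$$\mathcal T=\Big\{t\in\{0,\dots,kQ\}^d:\ \sum_{i=1}^dt_iQ^{i-1}=T'\Big\}.$$

Then $Ax\in\mathcal T$ is solvable in nonnegative integers iff the Subset Sum instance is. Each $t_i$ is determined modulo $Q$ by the previous coordinates, so $|\mathcal T|\le(k+1)^d$ and $\mathcal T$ is easily listed. For fixed $k$ and $d$, Lemma 3 gives an instance with

$$r=d+1,\qquad n=O\big(2^{p/k}\,T^{1/d}\big).$$

The construction takes time within a factor polynomial in $p+\log T$ of this bound.

For (ii), take $k=d$ and $T\le2^{cp}$, so that $n=O(2^{(c+1)p/d})$. For a large enough constant $d$, an $f(r)n^{o(r)}$ algorithm would solve Subset Sum in $O(2^{\delta p})$ time.

For (iii), take $d=r-1$ and assume without loss of generality that $\varepsilon<1$. An $O(n^{d-\varepsilon})$ algorithm would solve Subset Sum in $O(2^{pd/k}\,T^{1-\varepsilon/d})$ time. This includes the construction, since $d-\varepsilon>1$. As $k$ can be arbitrarily large, SETH would fail. □

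For fixed $r$, Proposition 3 solves these instances in randomized time $O(n^{r+c_0})$, where $c_0$ is an absolute constant. Under the randomized version of SETH, their optimal exponent is therefore $r\pm O(1)$.

## 5. Concluding remarks

First, orientation does not affect the complexity of MCP in one ring [4], but it does in bouquets. By Proposition 2 and Theorem 1, no reduction from undirected to directed bouquets can run in $f(r)n^{O(1)}$ time and keep the number of rings bounded by a function of $r$, unless FPT = W[1]. The undirected problem is the harder one, which is the reverse of what happens when the parameter is the size of the cut [19]. In Lemma 2, the cause is the link between two front sides, the only one that does not follow the clockwise orientation.

Second, a vertex of large degree is not essential. Open the $r\ge3$ rings of an undirected bouquet at the hub, and concatenate them into one ring with junctions $h_1,\dots,h_r$. Add the chords $h_ih_{i+1}$ for $i<r$, each with capacity larger than the sum of the original ones. Contracting these chords restores the bouquet and changes neither optimum. Hence the lower bounds of Theorems 1 and 3 hold in a single undirected ring with $r-1$ noncrossing chords and polynomially bounded, nonuniform capacities.

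Finally, two questions are not settled here. For the running time of MCP, a factor $\log r$ separates the exponents of Proposition 1 and Theorem 1. For IMFP, we have no superlinear lower bound with exactly two rings.
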